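\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{obs}{Observation}
\newtheorem{con}{Condition}

\DeclareMathOperator{\KL}{D_{KL}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tb}{\tilde{b}}
\newcommand{\tpsi}{\tilde{\psi}}
\newcommand{\tlam}{\tilde{\lambda}}

\title{Do Generalised Coordinates Restore the Markov Blanket?\\
An Answer for Stationary Linear Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
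\maketitle

\begin{abstract}
With white noise, the sparse coupling assumed in the free energy principle does not make internal and external coordinates conditionally independent. We ask whether it does so when the noise is smooth and each coordinate is accompanied by its time derivatives. We treat stable linear systems in their stationary state, driven by smooth ergodic Gaussian noise that is independent between the four kinds of coordinates and has one common autocorrelation. With all derivatives included, sparse coupling implies a Markov blanket if and only if the noise spectrum is determined by its moments. Truncations do not approach this outcome. For every such noise and almost every sparse coupling, the conditional mutual information across the blanket is positive at every finite order and does not tend to zero. For a regular class of noises, which includes the usual Gaussian autocorrelation, we compute its limit for every sparse coupling. The limit does not depend on the autocorrelation, and it vanishes exactly when the corresponding white noise system already has a Markov blanket. Otherwise, for the Gaussian autocorrelation, a blanket of order $n$ asymptotically separates internal and external coordinates of order $m\to\infty$ if and only if $(n-m)/\sqrt m\to\infty$.
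\end{abstract}

\section*{Overview}

Biehl, Pollock and Kanai \citep{biehl} distinguish two meanings of ``Markov blanket'' in the literature on the free energy principle \citep{friston2013}: a sparsity pattern of the vector field, and a conditional independence in the ergodic density. They show that neither implies the other. They then carry their counterexamples over to the generalised coordinates $(x,x',x'',\dots)$ of \citep{friston2014} by modelling the derivatives of the noise as independent copies of it. In that model, generalised coordinates change nothing. The later path integral formulation \citep[Equation (11)]{friston2023} argues that in generalised coordinates sparsity does give conditional independence.

Neither argument uses the stationary joint law of $x$ and its actual derivatives. Here we determine what that law says for linear systems. We treat both infinite order and the finite orders to which any application is restricted.

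Consider the stationary solution of
\begin{equation}\label{eq:system}
\dot x=Mx+\omega,\qquad x=(\psi,s,a,\lambda),
\end{equation}
where $M$ is stable (all eigenvalues have negative real part). The external, sensory, active and internal coordinates have arbitrary fixed positive dimensions. We write $b=(s,a)$ for the blanket and $h=(\psi,\lambda)$ for the remaining coordinates. The noise is centred, stationary and Gaussian, with
\begin{equation}\label{eq:noise}
\E[\omega(t)\omega(0)^\top]=2\Gamma k(t),\qquad k(t)=\int e^{i\xi t}\mu(\mathrm{d}\xi).
\end{equation}
Here $\Gamma$ is positive definite and block diagonal, and $\mu$ is a symmetric probability measure. Throughout, the noise is \emph{smooth} ($\mu$ has moments of all orders) and \emph{ergodic} ($\mu$ has no atoms \citep{cornfeld}). A linear change of coordinates within each block gives $2\Gamma=I$, and we assume this from now on.

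\begin{con}[sparse coupling]\label{con:flow}
$M_{a\psi}=M_{\lambda\psi}=0$ and $M_{s\lambda}=M_{\psi\lambda}=0$.
\end{con}

Let $\cM$ be the set of stable matrices obeying Condition~\ref{con:flow}. It is open in a linear space, and ``almost every'' refers to Lebesgue measure on that space. For $0\le n\le\infty$, let $\tx_n$ be the list of derivatives of $x$ of order at most $n$ at time zero, and similarly for each block.

\begin{con}[blanket at order $n$]\label{con:fact}
$\tpsi_n$ and $\tlam_n$ are independent given $\tb_n$.
\end{con}

At finite order we measure the failure of Condition~\ref{con:fact} by a conditional mutual information, which we call the \emph{leak}:
\begin{equation}
L_{m,n}=I(\tpsi_m;\tlam_m\mid\tb_n)\quad(m\le n),\qquad L_n=L_{n,n}.
\end{equation}
For comparison, the same $M$ driven by white noise has stationary covariance $\Sigma_M$ and precision $U$, given by
\begin{equation}\label{eq:lyap}
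M\Sigma_M+\Sigma_MM^\top+I=0,\qquad U=\Sigma_M^{-1}.
\end{equation}
That system has a Markov blanket in ordinary coordinates exactly when $U_{\psi\lambda}=0$ \citep{biehl}.

In this setting our main observations are the following.
\begin{itemize}
\item At infinite order, Condition~\ref{con:flow} implies Condition~\ref{con:fact} if and only if $\mu$ is determined by its moments (Observation~\ref{obs:infinite}).
\item At finite order, the ergodic density contains a single term that can couple $\psi$ to $\lambda$. The leak is given exactly by a matrix whose size does not grow with $n$ (Observations~\ref{obs:density} and~\ref{obs:leak}).
\item For every $\mu$ and almost every $M\in\cM$, all $L_n$ are positive and $L_n\not\to0$ (Observation~\ref{obs:nogo}).
\item For regular noise (defined in Section~\ref{sec:limit}) and every $M\in\cM$, the leak $L_n$ has an explicit limit. The limit is independent of $\mu$ and is zero exactly when $U_{\psi\lambda}=0$. We also find how much $n$ must exceed $m$ for $L_{m,n}$ to tend to zero (Observation~\ref{obs:limit}).
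\end{itemize}
The last two items are the principal results.

For white noise, the relation between the two conditions has been studied further in \citep{friston2021,aguilera,heins}, and for general coupling graphs in \citep{boege}. Paths of diffusions on a finite time interval inherit conditional independence from the coupling, provided that the initial law factorises accordingly \citep{lacker}, \citep[Theorem 7.2]{sakthivadivel}. A general theory of generalised coordinates, based on an initial value problem, is given in \citep{dacosta}. The positive half of Observation~\ref{obs:infinite} is a short consequence of two classical ideas: the spectral criterion for conditional independence of time series \citep{dahlhaus}, and the link between derivatives at a point and polynomial approximation \citep{levinson}. We are not aware of earlier results on the stationary leak at finite order $n\geq1$. Other borrowed techniques are credited where they are used.

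\section{The Blanket at Infinite Order}\label{sec:infinite}

The measure $\mu$ is \emph{determinate} if no other measure on $\mathbb{R}$ has the same moments. We use two classical facts \citep[Chapters 1 and 2]{akhiezer}. If $\mu$ is determinate, the polynomials are dense in $L^2(\mu)$. If it is indeterminate, the squared moduli of its orthonormal polynomials are summable, locally uniformly on $\mathbb{C}$.

In the second case every $L^2(\mu)$ limit of polynomials agrees almost everywhere with an entire function. As $\mu$ has no atoms, the identity theorem then gives:
\begin{equation}\label{eq:nopole}
\text{if $\mu$ is indeterminate, no rational function with a pole in $\mathbb{C}$ is an $L^2(\mu)$ limit of polynomials.}
\end{equation}

\begin{obs}\label{obs:infinite}
If $\mu$ is determinate, Condition~\ref{con:fact} holds at infinite order for every $M\in\cM$. If $\mu$ is indeterminate, it fails at infinite order for almost every $M\in\cM$.
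\end{obs}
\begin{proof}
See Appendix~\ref{app:infinite}.
\end{proof}

Every analytic autocorrelation falls in the first case. By Krein's criterion \citep{akhiezer}, a spectral density $\mu'$ with $\int\ln\mu'(\xi)\,(1+\xi^2)^{-1}\dd\xi>-\infty$ falls in the second. This includes white noise convolved with any nonzero smooth kernel of compact support. Smoothness alone is therefore not enough.

\section{The Ergodic Density at Finite Order}\label{sec:density}

We orthogonalise the derivatives of the noise, as in Mori's continued fraction method \citep{mori}. Let $P_k$ be the real polynomials of degree $k$, with positive leading coefficients, for which the functions $P_k(i\xi)$ are orthonormal in $L^2(\mu)$. The polynomial $P_k$ has the parity of $k$. For $\re z>0$ set
\begin{equation}
Q_k(z)=\int\frac{P_k(i\xi)}{z+i\xi}\,\mu(\mathrm{d}\xi).
\end{equation}
Let $\beta_1,\beta_2,\ldots>0$ be the Jacobi coefficients of $\mu$. With the conventions $\beta_0=1$, $P_{-1}=0$ and $Q_{-1}=1$, the three-term recurrence reads
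\begin{equation}\label{eq:rec}
\beta_{k+1}P_{k+1}=zP_k+\beta_kP_{k-1},\qquad
\beta_{k+1}Q_{k+1}=-zQ_k+\beta_kQ_{k-1}\qquad(k\ge0).
\end{equation}
The noise will enter the leak $L_n$ only through the two ratios
\begin{equation}
\eta_n=P_{n-1}/P_n\quad(n\ge1),\qquad\zeta_n=Q_{n-1}/Q_n\quad(n\ge0).
\end{equation}

Call a function \emph{positive real} if it is holomorphic with positive real part on $\re z>0$ and is real on the positive axis. Both ratios are positive real (Appendix~\ref{app:density}), and so are their reciprocals. By the Herglotz representation, a positive real function has the form
\[
\varphi(z)=cz+\int\frac{z}{z^2+\xi^2}\,\nu(\mathrm{d}\xi),
\]
where $c\ge0$ and the symmetric measure $\nu$ are not both zero. Equation~\eqref{eq:lyap} implies
\begin{equation}\label{eq:split}
(i\xi-M)^{-1}(i\xi-M)^{-*}=(i\xi-M)^{-1}\Sigma_M+\Sigma_M(i\xi-M)^{-*},
\end{equation}
where $-*$ denotes the inverse of the adjoint. Hence the matrix
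\begin{equation}\label{eq:V}
V_M(\varphi):=\varphi(-M)\Sigma_M+\Sigma_M\varphi(-M)^\top
=cI+\int(i\xi-M)^{-1}(i\xi-M)^{-*}\,\nu(\mathrm{d}\xi)
\end{equation}
is positive definite. It is real analytic in $M$, and continuous under locally uniform convergence of $\varphi$.

Now put $y_k=P_k(\mathrm{d}/\mathrm{d}t)x$ and $w_k=P_k(\mathrm{d}/\mathrm{d}t)\omega$, evaluated at time zero. The passage from $\tx_n$ to $(y_0,\dots,y_n)$ is triangular and invertible, and it acts on each coordinate separately. It therefore preserves every leak. The $w_k$ are independent standard Gaussian vectors, and Equations~\eqref{eq:system} and~\eqref{eq:rec} give
\begin{equation}\label{eq:chain}
(Dy)_k:=\beta_{k+1}y_{k+1}-\beta_ky_{k-1}=My_k+w_k,\qquad y_{-1}=0.
\end{equation}

\begin{obs}\label{obs:density}
Let $M$ be any stable matrix. The covariance of $y_0$ is $V_M(1/\zeta_0)$. For $n\ge1$, the density of $(y_0,\dots,y_n)$ is proportional to
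\begin{equation}\label{eq:density}
\exp\Big[-\frac12\sum_{k<n}|(Dy)_k-My_k|^2-\frac{\beta_n}{2}\,r^\top V_M(\zeta_n)^{-1}r\Big],
\qquad r=y_{n-1}-\zeta_n(-M)y_n.
\end{equation}
\end{obs}
\begin{proof}
In Appendix~\ref{app:density} we compute the covariance of $y_0$. We also show that $r$ is independent of $w_0,\dots,w_{n-1}$ and has covariance $V_M(\zeta_n)/\beta_n$. The square linear map $(y_0,\dots,y_n)\mapsto(w_0,\dots,w_{n-1},r)$ thus produces a nondegenerate Gaussian vector. It is therefore invertible, and a change of variables gives Equation~\eqref{eq:density}.
\end{proof}

Under Condition~\ref{con:flow}, the sum over $k$ contains no product of a $\psi$ entry with a $\lambda$ entry. Any leak is due to the last term.

\section{Reduction to the Two Highest Orders}\label{sec:leak}

For a positive definite matrix $K$ whose indices are divided into a $\psi$ part and a $\lambda$ part, write
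\begin{equation}\label{eq:I}
\cI(K)=\frac12\ln\frac{\det K_{\psi\psi}\det K_{\lambda\lambda}}{\det K}=\cI(K^{-1}).
\end{equation}
This is the mutual information between the two parts of a Gaussian vector with covariance, or precision, $K$. It is continuous, invariant under scaling, and zero exactly when $K_{\psi\lambda}=0$. By the data processing inequality, it does not increase on passing to a principal submatrix.

Let $M\in\cM$ and put
\[
A=M_{hh}=\diag(M_{\psi\psi},M_{\lambda\lambda}),\qquad C=M_{bh}=\diag(M_{s\psi},M_{a\lambda}).
\]
The matrix $A$ need not be stable. However, an eigenvector of $A$ in the kernel of $C$, padded with zeros, is an eigenvector of $M$. The pair $(C,A)$ is therefore detectable. For a detectable pair, the Riccati equation
\begin{equation}\label{eq:riccati}
JA+A^\top J-J^2+C^\top C=0
\end{equation}
has a unique positive semidefinite solution $J$, and $B:=A-J$ is stable \citep{kucera}. Solving the two blocks separately shows that $J$ is block diagonal. So are $B$, $\Sigma_B$ and every $V_B(\varphi)$.

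\begin{obs}\label{obs:leak}
Let $M\in\cM$ and $n\ge1$, and put $H=\eta_n(-B)$ and $Z=\zeta_n(-M)$. Let $h_k$ be the $(\psi,\lambda)$ part of $y_k$. Given $\tb_n$, the pair $(u,v)=\sqrt{\beta_n}\,(h_{n-1},h_n)$ has a precision matrix $K_n$ with quadratic form
\begin{equation}\label{eq:K}
(u+Hv)^\top V_B(\eta_n)^{-1}(u+Hv)-2u^\top Jv+(u-Zv)^\top V_M(\zeta_n)^{-1}(u-Zv).
\end{equation}
(In the last term $u$ and $v$ are padded with zeros in the blanket coordinates.) Moreover,
\begin{equation}\label{eq:lower}
L_n=\cI(K_n)\;\ge\;\cI\big(V_B(\chi)^{-1}+[V_M(\varphi)^{-1}]_{hh}\big),
\end{equation}
both for $(\chi,\varphi)=(\eta_n,\zeta_n)$ and for $(\chi,\varphi)=(1/\eta_n,1/\zeta_n)$.
\end{obs}
\begin{proof}
We complete the square with Equation~\eqref{eq:riccati} and integrate out the lower orders; see Appendix~\ref{app:leak}.
\end{proof}

\section{Persistence of the Leak}\label{sec:nogo}

Observation~\ref{obs:infinite} suggests that $L_n$ should tend to zero for determinate noise, or at least for some well chosen noise. For typical couplings there is no such choice.

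\begin{obs}\label{obs:nogo}
Fix any smooth ergodic noise of the form \eqref{eq:noise}. Then, for almost every $M\in\cM$,
\begin{equation}
L_n>0\ \text{ for all finite }n,\qquad\text{and}\qquad\limsup_{n\to\infty}L_n>0.
\end{equation}
\end{obs}
\begin{proof}
See Appendix~\ref{app:nogo}. The lower bound in Equation~\eqref{eq:lower} gives the second claim unless $|\zeta_n'(1)/\zeta_n(1)|\to1$. For indeterminate $\mu$, this is excluded by Equation~\eqref{eq:nopole}. For determinate $\mu$, we show that it would make multiplication by $\xi/(1+\xi^2)$ a compact operator on $L^2(\mu)$, which contradicts ergodicity.
\end{proof}

No further regularity of the spectrum is needed here. It may be band limited, have gaps, or be singular.

\section{The Limiting Leak}\label{sec:limit}

Call the noise \emph{regular} if $\beta_n\to\infty$ and $\beta_{n+1}-\beta_n$ has a finite limit. The Gaussian autocorrelation $k(t)=e^{-t^2/2\tau^2}$ is regular, with $\beta_n=\sqrt n/\tau$ (Hermite polynomials). So is $k(t)=1/\cosh(t/\tau)$, with $\beta_n=n/\tau$ (Meixner--Pollaczek polynomials). Regular noise satisfies Carleman's condition $\sum1/\beta_n=\infty$ and is thus determinate \citep{akhiezer}. Define
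\begin{equation}\label{eq:Omega}
t_{m,n}=\sum_{k=m}^{n-1}\frac1{2\beta_k},\qquad
\Omega_t=\Sigma_B+e^{Bt}\big((U_{hh}+J)^{-1}-\Sigma_B\big)e^{B^\top t},\qquad\Omega_\infty=\Sigma_B.
\end{equation}

\begin{obs}\label{obs:limit}
Let the noise be regular and let $M\in\cM$. If $n\ge m\to\infty$ in such a way that $t_{m,n}\to t\in[0,\infty]$, then $L_{m,n}\to\cI(\Omega_t)$. In particular:
\begin{description}
\item[(i)] $\lim_{n\to\infty}L_n=\cI(U_{hh}+J)$, and this is zero if and only if $U_{\psi\lambda}=0$.
\item[(ii)] If $U_{\psi\lambda}\ne0$ and $n\ge m\to\infty$, then $L_{m,n}\to0$ if and only if $t_{m,n}\to\infty$.
\end{description}
\end{obs}
\begin{proof}
The convergence is proved in Appendix~\ref{app:limit}. Since $B$, $\Sigma_B$ and $J$ are block diagonal, $\cI(\Omega_\infty)=0$. For finite $t$,
\[
(\Omega_t)_{\psi\lambda}=e^{B_{\psi\psi}t}\,[(U_{hh}+J)^{-1}]_{\psi\lambda}\,e^{B_{\lambda\lambda}^\top t},
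\]
which vanishes exactly when $U_{\psi\lambda}$ does. Taking $m=n$ gives (i). Passing to subsequences along which $t_{m,n}$ converges in $[0,\infty]$ gives (ii).
\end{proof}

For the Gaussian autocorrelation, $t_{m,n}=\tau(\sqrt n-\sqrt m)+o(1)$, so the threshold in (ii) is $(n-m)/\sqrt m\to\infty$. For $1/\cosh(t/\tau)$ it is $n/m\to\infty$. In the situation of (ii), a fixed number of extra blanket derivatives is never enough.

As an example, take the first counterexample in \citep[Appendix A]{biehl}. All four blocks are scalar, the diagonal entries of $M$ are $-1$, and every other permitted entry is $-2/3$. In our normalisation,
\[
U_{\psi\psi}=U_{\lambda\lambda}=\tfrac{472}{255},\qquad U_{\psi\lambda}=-\tfrac{24}{85},\qquad J=\big(\tfrac{\sqrt{13}}3-1\big)I.
\]
For every regular noise this system has an exact Markov blanket at infinite order, while
\begin{equation}
L_n\to-\tfrac12\ln(1-\rho^2)\approx0.0095,\qquad\rho=\frac{72}{217+85\sqrt{13}}.
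\end{equation}
The limit need not be small. If instead the only nonzero off-diagonal entries are $M_{\psi s}=M_{\lambda s}=c$, then $J=0$ and $\rho=c^2/(4+c^2)$. The limit then grows without bound as $c\to\infty$.

\section{Interpretation}\label{sec:interpretation}

The following picture is not used in any proof, but it explains why white noise reappears. Equation~\eqref{eq:chain} is a leapfrog scheme for the white noise system, with the order $k$ in the role of time and step size $1/(2\beta_k)$. Its two modes run forwards and backwards. For regular noise, a generalised state of order $n$ thus resembles a white noise trajectory on a window of half-length $t_{1,n}$.

At the beginning of this window, $\psi$ and $\lambda$ have the conditional precision $U_{hh}$. Observing the blanket afterwards adds the information $J$, which is block diagonal and cannot cancel $U_{\psi\lambda}$. Raising the order moves the beginning of the window into the past, but $\tpsi_n$ and $\tlam_n$ reach back just as far. The dependence fades only if the blanket's window starts much earlier than theirs.

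The leak also constrains the newer free energy lemma, which \citep{biehl} sets apart from the original one. There the variational density is parameterised by the most likely internal coordinates, so it is a function of the blanket.

\begin{obs}\label{obs:gap}
For $M\in\cM$, finite $n$, and any variational density $q(\tpsi_n\mid\tb_n)$,
\begin{equation}
\E\,\KL\big[q(\cdot\mid\tb_n)\,\|\,p^*(\cdot\mid\tb_n,\tlam_n)\big]\ge L_n,
\end{equation}
where $p^*$ is the ergodic density and the expectation is taken under it.
\end{obs}
\begin{proof}
Condition on $\tb_n$. Let $K$ be the precision of $(\tpsi_n,\tlam_n)$, let $\bar\psi$ be the mean of $\tpsi_n$, and let $\delta$ be the deviation of $\tlam_n$ from its mean. The posterior is Gaussian with mean $\bar\psi-K_{\psi\psi}^{-1}K_{\psi\lambda}\delta$ and precision $K_{\psi\psi}$. Averaging the divergence over $\delta$ gives
\[
\KL\big[q\,\|\,\mathcal N(\bar\psi,K_{\psi\psi}^{-1})\big]+\tfrac12\E\big[\delta^\top K_{\lambda\psi}K_{\psi\psi}^{-1}K_{\psi\lambda}\delta\big].
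\]
Let $\sigma_j$ be the singular values of $K_{\psi\psi}^{-1/2}K_{\psi\lambda}K_{\lambda\lambda}^{-1/2}$. Since $\delta$ has precision $K_{\lambda\lambda}-K_{\lambda\psi}K_{\psi\psi}^{-1}K_{\psi\lambda}$, the second term equals $\frac12\sum_j\sigma_j^2/(1-\sigma_j^2)$. This is at least $-\frac12\sum_j\ln(1-\sigma_j^2)=\cI(K)=L_n$.
\end{proof}

Hence, for almost every $M\in\cM$, the mean gap between this free energy and the surprisal does not tend to zero with the order. This concerns the internal coordinates that actually occur. It does not preclude a vanishing gap at the most likely ones, where $\delta=0$.

\section{Consequences for Earlier Treatments of Generalised Coordinates}\label{sec:consequences}

The argument of \citep{friston2023} identifies the surprisal of a generalised state with that of the generalised noise. In our notation this keeps the sum in Equation~\eqref{eq:density} and omits the last term. No steady state is assumed there. If $x(0)$ is prescribed, as in \citep{dacosta}, the omission is correct and the blanket holds at time zero at every order.

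In the stationary state, $x(0)$ is correlated with the noise. For the systems \eqref{eq:system} with analytic autocorrelation, Observation~\ref{obs:infinite} shows that the conclusion of \citep{friston2023} survives at infinite order. Observation~\ref{obs:nogo} shows that, for almost every coupling, it does not survive truncation.

The construction in \citep[Appendix E]{biehl} assumes independent derivatives of the noise. Actual derivatives are dependent, since $\Cov(\omega,\ddot\omega)=-\Cov(\dot\omega,\dot\omega)$. The independent copies would give $L_n=(n+1)\cI(U_{hh})$, and a blanket at infinite order only if $U_{\psi\lambda}=0$. For regular noise the actual leak is bounded, and the blanket at infinite order always exists. Nevertheless, by Observation~\ref{obs:limit}, the criterion $U_{\psi\lambda}=0$ of \citep{biehl} is exactly the one that decides whether the leak tends to zero.

\section{Conclusions}

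For stationary linear systems with noise of the form \eqref{eq:noise}, generalised coordinates turn sparse coupling into a Markov blanket precisely when the spectrum is determinate and all orders are kept. For almost every coupling, the leak of the truncations does not tend to zero. For regular noise it converges to an explicit constant, and a positive constant is removed only by giving the blanket a diverging number of additional derivatives. We have not treated nonlinear vector fields, or noise whose autocorrelation differs between coordinates.

\appendix

\section{Proof of Observation~\ref{obs:infinite}}\label{app:infinite}

We begin with two facts that are also used in Appendix~\ref{app:nogo}. First, $\cM$ is connected. Indeed, subtracting a growing multiple of $I$ leads from any $M\in\cM$ into the convex subset where $M+M^\top$ is negative definite. A real analytic function on $\cM$ that is nonzero at one point is therefore nonzero almost everywhere.

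Second, we fix a test point $M^\circ=-I+N\in\cM$. The only nonzero entries of $N$ are $N_{\psi_1s_1}=N_{\lambda_1s_1}=1$, where $\psi_1,s_1,\lambda_1$ are the first coordinates of their blocks. Since $N^2=0$,
\begin{equation}\label{eq:test}
(i\xi-M^\circ)^{-1}=gI+g^2N,\qquad g(\xi)=\frac1{1+i\xi}.
\end{equation}

For general $M\in\cM$, the spectral measure of $x$ is $W\dd\mu_1$, where
\[
\mu_1(\mathrm{d}\xi)=\frac{\mu(\mathrm{d}\xi)}{1+\xi^2},\qquad W(\xi)=(1+\xi^2)(i\xi-M)^{-1}(i\xi-M)^{-*}.
\]
The function $W$ is continuous and positive definite, and it tends to $I$ at infinity. So $W$ and $W^{-1}$ are bounded. The complex Gaussian space of $x$ is isometric to the row vectors with entries in $L^2(\mu_1)$, with inner product $\int f_1Wf_2^*\dd\mu_1$. Under this isometry, the $k$th derivative of a coordinate is $(i\xi)^k$ times a unit vector. The span of $\tb_\infty$ is thus the closure $\cK$ of the polynomial vectors supported on the blanket coordinates. This closure does not depend on $M$.

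Suppose that $\mu$ is determinate. Polynomials are dense in $L^2(\mu)$, which embeds continuously and densely in $L^2(\mu_1)$. So $\cK$ contains all vectors supported on the blanket, and projection onto it acts separately at each frequency. This gives
\[
\Cov(\psi^{(j)},\lambda^{(k)}\mid\tb_\infty)=\int(i\xi)^j(-i\xi)^k\big[W_{hh}-W_{hb}W_{bb}^{-1}W_{bh}\big]_{\psi\lambda}\dd\mu_1.
\]
The Schur complement in brackets is the inverse of $(W^{-1})_{hh}$. By Condition~\ref{con:flow}, the $\psi$ columns and the $\lambda$ columns of $i\xi-M$ have disjoint supports, so $(W^{-1})_{\psi\lambda}=0$. All these conditional covariances therefore vanish, which is Condition~\ref{con:fact}.

Suppose that $\mu$ is indeterminate. Work with the unweighted inner product of $L^2(\mu_1)$. Let $T$ be the compression to $\cK$ of multiplication by $W_{bb}$, and let $f_\psi,f_\lambda$ be the projections onto $\cK$ of the rows $W_{\psi_1b},W_{\lambda_1b}$. Then
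\[
\Cov(\psi_1,\lambda_1\mid\tb_\infty)=\int W_{\psi_1\lambda_1}\dd\mu_1-\langle T^{-1}f_\psi,f_\lambda\rangle.
\]
By the Neumann series, $M\mapsto W$ is real analytic in the supremum norm. Since $T$ has a bounded inverse, this covariance is real analytic on $\cM$.

At $M^\circ$, the only noise that $\psi_1$ and $\lambda_1$ share with each other or with the blanket is that of $s_1$. By Equation~\eqref{eq:test}, it enters both through $g^2$ and enters $s_1$ through $g$. The covariance is thus the squared distance in $L^2(\mu)$ from $g^2$ to the polynomial multiples of $g$. The closure of these multiples is $\mathbb{C}g$ plus the closure of the polynomials. Every function $g^2-cg$ has a pole at $\xi=i$, so the distance is positive by Equation~\eqref{eq:nopole}. Hence the covariance is nonzero for almost every $M$. \qed

\section{Covariances for Observation~\ref{obs:density}}\label{app:density}

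Induction with Equation~\eqref{eq:rec}, starting at $n=0$, gives the Wronskian identity
\begin{equation}\label{eq:wronskian}
\beta_n(P_{n-1}Q_n+P_nQ_{n-1})=1.
\end{equation}
Let $T_n(z)$ be the squared distance in $L^2(\mu)$ from $(z+i\xi)^{-1}$ to the polynomials of degree less than $n$. Then $T_0=\re Q_0/\re z$ and $T_n-T_{n+1}=|Q_n|^2$. A second induction with Equation~\eqref{eq:rec} gives
\begin{equation}\label{eq:T}
T_n(z)=\beta_n\re\big(Q_{n-1}\overline{Q_n}\big)/\re z.
\end{equation}
This distance is positive because $\mu$ has infinite support. Hence $Q_n$ has no zeros in $\re z>0$, and $\zeta_n$ is positive real. Equation~\eqref{eq:rec} also gives
\begin{equation}\label{eq:ratios}
\beta_n/\eta_n=z+\beta_{n-1}\eta_{n-1}\quad(\eta_0=0),\qquad\beta_n\zeta_n=z+\beta_{n+1}/\zeta_{n+1}.
\end{equation}
The first relation shows inductively that $\eta_n$ is positive real.

Next define
\[
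G_{jk}(z)=\int\frac{P_j(i\xi)P_k(-i\xi)}{z+i\xi}\,\mu(\mathrm{d}\xi).
\]
The quotient $(P_k(-i\xi)-P_k(z))/(z+i\xi)$ is a polynomial in $\xi$ of degree less than $k$. Orthogonality and parity therefore give
\begin{equation}\label{eq:G}
G_{jk}=P_kQ_j,\qquad G_{kj}=(-1)^{j+k}P_kQ_j\qquad(k\le j).
\end{equation}
The transfer function from $\omega$ to $y_j$ is $P_j(i\xi)(i\xi-M)^{-1}$. Using Equation~\eqref{eq:split}, we obtain
\begin{equation}\label{eq:cov}
\Cov(y_j,w_k)=G_{jk}(-M),\qquad\Cov(y_j,y_k)=G_{jk}(-M)\Sigma_M+\Sigma_MG_{kj}(-M)^\top.
\end{equation}
In particular, $y_0$ has covariance $V_M(Q_0)=V_M(1/\zeta_0)$.

Now evaluate all functions at $-M$, and write $Z=\zeta_n(-M)$. For $k<n$,
\[
\Cov(r,w_k)=P_k\,(Q_{n-1}-ZQ_n)=0.
\]
Furthermore, the covariance of $r$ is $X+X^\top$ with
\[
X=(G_{n-1,n-1}-ZG_{n,n-1})\Sigma_M-(G_{n-1,n}-ZG_{nn})\Sigma_MZ^\top.
\]
The first bracket vanishes. The second is $-P_{n-1}Q_n-P_nQ_{n-1}=-I/\beta_n$. Thus $X=\Sigma_MZ^\top/\beta_n$, and $r$ has covariance $V_M(\zeta_n)/\beta_n$. \qed

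\section{Proof of Observation~\ref{obs:leak}}\label{app:leak}

The conditional precision of $(h_0,\dots,h_n)$ is obtained by setting the blanket entries to zero in Equation~\eqref{eq:density}. With $u,v$ as in the statement, its quadratic form is
\begin{equation}\label{eq:condform}
\sum_{k<n}\big(|(Dh)_k-Ah_k|^2+|Ch_k|^2\big)+(u-Zv)^\top V_M(\zeta_n)^{-1}(u-Zv).
\end{equation}
Let $1\le m\le n$. Each summand with $k<m$ is a function of $\psi$ entries plus a function of $\lambda$ entries, all of order at most $m$. The other terms involve only $h_{m-1},\dots,h_n$. After integrating out the orders above $m$, the two sides are therefore coupled only through $(h_{m-1},h_m)$. It follows that
\begin{equation}\label{eq:toptwo}
L_{m,n}=\cI\big(\Cov\big((h_{m-1},h_m)\mid\tb_n\big)\big).
\end{equation}

By Equation~\eqref{eq:riccati}, any vectors $d$ and $h$ satisfy
\[
|d-Ah|^2+|Ch|^2=|d-Bh|^2-2d^\top Jh.
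\]
The sum $\sum_{k<n}(Dh)_k^\top Jh_k$ telescopes to $\beta_nh_{n-1}^\top Jh_n$. Hence the sum in Equation~\eqref{eq:condform} equals
\begin{equation}\label{eq:square}
\sum_{k<n}|(Dh)_k-Bh_k|^2-2u^\top Jv.
\end{equation}

Integrating out $h_0,\dots,h_{n-2}$ amounts to minimising the quadratic form over them. Let $D_n$ be the antisymmetric $n\times n$ truncation of $D$, and put $\mathcal A=D_n\otimes I-I\otimes B$. This matrix is invertible because $B$ is stable. Let $\iota$ insert a vector into the last of the $n$ blocks. The sum in Equation~\eqref{eq:square} is $|w|^2$, where
\[
w=\mathcal A(h_0,\dots,h_{n-1})+\beta_n\iota h_n.
\]
By Equation~\eqref{eq:rec}, $\det(z+D_n)=\beta_1\cdots\beta_nP_n(z)$. Cramer's rule then gives $\iota^\top\mathcal A^{-1}\iota=H/\beta_n$. So fixing $h_{n-1}$ and $h_n$ imposes exactly the constraint
\[
\iota^\top\mathcal A^{-1}w=h_{n-1}+Hh_n.
\]
Antisymmetry of $D_n$ gives $\mathcal A(I\otimes\Sigma_B)+(I\otimes\Sigma_B)\mathcal A^\top=I$, and therefore
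\[
\iota^\top\mathcal A^{-1}\mathcal A^{-\top}\iota=(H\Sigma_B+\Sigma_BH^\top)/\beta_n=V_B(\eta_n)/\beta_n.
\]
By least squares, the constrained minimum of $|w|^2$ is $(u+Hv)^\top V_B(\eta_n)^{-1}(u+Hv)$. This proves Equation~\eqref{eq:K}, and Equation~\eqref{eq:toptwo} gives $L_n=\cI(K_n)$.

The two lower bounds come from the principal submatrices of $K_n$ belonging to $u$ and to $v$. For the second we use $Z^\top V_M(\zeta_n)^{-1}Z=V_M(1/\zeta_n)^{-1}$ and $H^\top V_B(\eta_n)^{-1}H=V_B(1/\eta_n)^{-1}$. \qed

\section{Proof of Observation~\ref{obs:nogo}}\label{app:nogo}

For positive real $\varphi$, put $\theta(\varphi)=\varphi'(1)/\varphi(1)$ and $\Delta_\varphi(M)=[V_M(\varphi)^{-1}]_{\psi\lambda}$. Note that $\theta(1/\varphi)=-\theta(\varphi)$. Write $\theta_n=\theta(\zeta_n)$.

\paragraph{If $\theta(\varphi)^2<1$, then $\Delta_\varphi\ne0$ almost everywhere.}
Equations~\eqref{eq:V} and~\eqref{eq:test}, with the symmetry of $\nu$, give
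\[
V_{M^\circ}(\varphi)=\varphi(1)I+\kappa(N+N^\top+NN^\top),\qquad
\kappa=\int|g|^4\dd\nu=\frac{\varphi(1)-\varphi'(1)}2.
\]
Read this matrix as a covariance. The covariance of $\psi_1$ and $\lambda_1$ given $b$ is then
\[
\kappa-\frac{\kappa^2}{\varphi(1)}=\frac{\varphi(1)}4\big(1-\theta(\varphi)^2\big)>0.
\]
Thus $\Delta_\varphi(M^\circ)\ne0$, and the claim follows by analyticity.

\paragraph{Each $\theta_n^2$ is less than one.}
In this paragraph and the next, $P_k$, $Q_k$, $G_{jk}$ and $T_k$ are evaluated at $z=1$, where $P_k,Q_k>0$ for $k\ge0$. Split $g$ into its even and odd parts,
\[
g_+=\frac1{1+\xi^2},\qquad g_-=\frac{-i\xi}{1+\xi^2}.
\]
Let $E_n$ and $O_n$ be their squared distances in $L^2(\mu)$ from the polynomials of degree less than $n$. Both are positive. By Equation~\eqref{eq:T},
\[
E_n+O_n=T_n=\beta_nQ_{n-1}Q_n.
\]
The difference $E_n-O_n$ equals $-Q_0'(1)$ at $n=0$, and it decreases by $(-1)^nQ_n^2$ when $n$ increases by one.

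Put $d_n=\beta_nQ_n^2\zeta_n'(1)=T_n\theta_n$. Then $d_0=-Q_0'(1)$, and differentiating Equation~\eqref{eq:ratios} gives $d_n+d_{n+1}=Q_n^2$. Hence $(-1)^nd_n=E_n-O_n$, so that
\begin{equation}\label{eq:theta}
1-\theta_n^2=4E_nO_n/T_n^2>0.
\end{equation}
For $n\ge1$, the matrix in the first lower bound of Equation~\eqref{eq:lower} has off-diagonal block $\Delta_{\zeta_n}(M)$. For $n=0$, we have $L_0=\cI([V_M(1/\zeta_0)^{-1}]_{hh})$. Outside a countable union of null sets, all $L_n$ are therefore positive.

\paragraph{The numbers $\theta_n^2$ do not tend to one.}
If $\mu$ is indeterminate, $E_n$ and $O_n$ have positive limits by Equation~\eqref{eq:nopole}, and Equation~\eqref{eq:theta} gives the claim.

Let $\mu$ be determinate, and suppose that $\theta_n^2\to1$. We use a dyadic decomposition of the kind employed in criteria for discrete spectrum \citep{romanov}. The $P_k(i\xi)$ now form an orthonormal basis. Thus $E_n$ and $O_n$ are the sums of $Q_k^2$ over even and odd $k\ge n$ respectively, and $T_n$ decreases from $T_0\le1$ to zero.

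Let $X$ be multiplication by $g_-$ on $L^2(\mu)$. It is skew-adjoint. By parity, its matrix entries are the $G_{jk}$ with $j+k$ odd, and all other entries vanish. Equation~\eqref{eq:wronskian} gives $P_j\le1/(\beta_jQ_{j-1})=Q_j/T_j$. With Equation~\eqref{eq:G} this yields
\begin{equation}\label{eq:entries}
|X_{jk}|\le Q_jQ_k/T_j\qquad(j<k).
\end{equation}
Divide the indices into the finite intervals $I_l=\{j:2^{-l-1}<T_j\le2^{-l}\}$, $l\ge0$. When $I_l$ is not empty, let $n_l$ be its least element. For $p\ge0$, let $X^{l,p}$ retain the entries of $X$ with $j\in I_l$, $k\in I_{l+p}$ and $j<k$.

Consider the sum of $Q_j^2Q_k^2$ over such pairs with $j+k$ odd. It is at most $2^{-l}2^{-l-p}$. It is also at most $E_{n_l}O_{n_l}\le4^{-l-1}(1-\theta_{n_l}^2)$. Bounding the operator norm by the Hilbert--Schmidt norm and using Equation~\eqref{eq:entries}, we obtain
\[
\|X^{l,p}\|^2\le\min\big(2^{2-p},\,1-\theta_{n_l}^2\big).
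\]
For fixed $p$, these finite rank operators occupy disjoint sets of rows and disjoint sets of columns, and their norms tend to zero as $l\to\infty$. So $\sum_lX^{l,p}$ is compact, with norm at most $2^{1-p/2}$. Summing over $p$ gives a compact operator $Y$, and $X=Y-Y^*$ is compact.

However, $|g_-|$ is bounded away from zero on some set of positive measure. Since $\mu$ has no atoms, the functions supported on this set form an infinite dimensional space, on which $X$ is bounded below. This is a contradiction.

\paragraph{The leak does not tend to zero.}
Choose $\varepsilon>0$ and a subsequence on which $\theta_n^2\le1-\varepsilon$. For each $n$, let $(\chi_n,\varphi_n)$ be one of the two pairs in Observation~\ref{obs:leak}, chosen so that $\varphi_n(1)\le\chi_n(1)$. The positive real functions with value one at $z=1$ form a compact family by Montel's theorem. Along a further subsequence we therefore have
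\[
\varphi_n/\varphi_n(1)\to\varphi,\qquad\chi_n/\chi_n(1)\to\chi,\qquad\varphi_n(1)/\chi_n(1)\to c\in[0,1],
\]
where $\varphi$ and $\chi$ are positive real and $\theta(\varphi)^2\le1-\varepsilon$. None of these choices involves $M$.

Multiply the matrix in Equation~\eqref{eq:lower} by $\varphi_n(1)$ and pass to the limit. This gives
\[
\limsup_{n\to\infty}L_n\ge\cI\big(cV_B(\chi)^{-1}+[V_M(\varphi)^{-1}]_{hh}\big).
\]
The matrix on the right is positive definite and has off-diagonal block $\Delta_\varphi(M)$. This block is nonzero for almost every $M$. \qed

\section{Proof of Observation~\ref{obs:limit}}\label{app:limit}

\paragraph{Both ratios tend to one.}
For $\zeta_n$, asymptotics of this kind are proved in \citep{lunt} under analyticity assumptions on the spectral density. We give a direct argument under our hypothesis $\beta_n\to\infty$, $\beta_{n+1}-\beta_n\to\gamma$.

Fix $z>0$ and put $F_n(y)=\beta_n^2/(z+y)$. Equation~\eqref{eq:ratios} reads
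\[
\beta_n\eta_n=F_n(\beta_{n-1}\eta_{n-1}),\qquad\beta_n/\zeta_n=F_n(\beta_{n+1}/\zeta_{n+1}).
\]
Fix $\alpha>1$, and define $c_\pm=(\pm\gamma-z)/2$ and $I_n^\pm=[(\beta_n+c_\pm)/\alpha,\ \alpha(\beta_n+c_\pm)]$. For fixed $w$,
\[
(\beta_n+c_\pm)(\beta_{n\mp1}+c_\pm+w)=\beta_n^2+\beta_n\big(w-z+o(1)\big).
\]
Taking $w=z/\alpha$ and $w=\alpha z$ shows that $F_n(I^\pm_{n\mp1})\subset I_n^\pm$ for all $n\ge n_0$, with $n_0$ sufficiently large.

For $y,y'>0$, the quantity $\delta(y,y')=|y-y'|/(y+y')$ is at most one and satisfies
\[
\delta\big(F_n(y),F_n(y')\big)=\frac{\delta(y,y')}{1+2z/(y+y')}.
\]
Compare any positive orbit, forward or backward, with an orbit that stays in the corresponding intervals. The latter is $O(n)$, because $\beta_n=O(n)$. Since $yF_n(y)\le\beta_n^2$, at least one of any two consecutive terms of the former is also $O(n)$. So no step increases $\delta$, and one of any two consecutive steps divides it by at least $1+c/n$, with $c>0$ fixed. The product of these factors diverges.

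Starting a forward comparison orbit in $I^+_{n_0}$ shows that all limit points of $\eta_n(z)$ lie in $[1/\alpha,\alpha]$. Starting a backward comparison orbit in $I^-_{n'}$ and letting $n'\to\infty$ shows that $\beta_n/\zeta_n(z)\in I_n^-$ for $n\ge n_0$. As $\alpha>1$ was arbitrary, $\eta_n(z)\to1$ and $\zeta_n(z)\to1$. These positive real functions form a normal family, so the convergence is locally uniform on $\re z>0$.

\paragraph{Covariances between high orders.}
Equation~\eqref{eq:wronskian} gives $\beta_nP_nQ_n=1/(\eta_n+\zeta_n)\to\frac12$. Equation~\eqref{eq:rec} gives
\[
\frac{\beta_{k+1}P_{k+1}P_k}{\beta_kP_kP_{k-1}}=1+\frac z{\beta_k\eta_k}.
\]
Hence $\varrho=\sqrt{\beta_m/\beta_n}\,P_m/P_n$ satisfies
\[
\varrho^2=\frac{\eta_n}{\eta_m}\prod_{k=m}^{n-1}\Big(1+\frac z{\beta_k\eta_k}\Big)^{-1}
=(1+o(1))\,e^{-2(z+o(1))t_{m,n}},
\]
locally uniformly on $\re z>0$. Since $\varrho>0$ on the positive axis, Vitali's theorem gives $\varrho\to e^{-zt}$. (For $t=\infty$ we read $e^{-zt}$ and $e^{Bt}$ as zero.) Therefore, locally uniformly,
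\begin{equation}\label{eq:green}
\sqrt{\beta_m\beta_n}\,P_jQ_k\to\tfrac12e^{-zt},\qquad j\in\{m-1,m\},\quad k\in\{n-1,n\}.
\end{equation}

\paragraph{The case $m=n$.}
Introduce the coordinates
\[
h_k^+=\sqrt{\beta_k/2}\,(h_k+h_{k-1}),\qquad h_k^-=(-1)^k\sqrt{\beta_k/2}\,(h_k-h_{k-1}),\qquad\hat h_k=(h_k^+,h_k^-).
\]
They do not mix $\psi$ with $\lambda$. We have $H\to I$, $Z\to I$, $V_B(\eta_n)\to2\Sigma_B$ and $V_M(\zeta_n)\to2\Sigma_M$. By Equation~\eqref{eq:K}, the conditional precision $\hat K_n$ of $\hat h_n$ satisfies
\begin{equation}\label{eq:Klimit}
\hat K_n\to\diag\big(\Sigma_B^{-1}-J,\ U_{hh}+J\big).
\end{equation}
The conditional covariance $\hat K_n^{-1}$ is dominated by the unconditional one, which is bounded by Equations~\eqref{eq:cov} and~\eqref{eq:green} with $m=n$. The limit in Equation~\eqref{eq:Klimit} is thus positive definite. Its first block does not couple $\psi$ to $\lambda$, so $L_n\to\cI(U_{hh}+J)=\cI(\Omega_0)$.

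\paragraph{The case $m<n$.}
Consider the auxiliary stationary system $\dot h=Bh+\omega_h$, and mark its covariances with a circle. Apply Observation~\ref{obs:density} to it and compare with Equations~\eqref{eq:condform} and~\eqref{eq:square}. Its density differs from the centred conditional density of $(h_0,\dots,h_n)$ given $\tb_n$ only by a factor that depends on $\hat h_n$. The law of $\hat h_m$ given $\hat h_n$ is therefore the same under both. Consequently,
\begin{equation}\label{eq:transfer}
\Cov(\hat h_m\mid\tb_n)=\Cov^\circ(\hat h_m)+\Phi\big(\hat K_n^{-1}-\Cov^\circ(\hat h_n)\big)\Phi^\top,
\end{equation}
where $\Phi=\Cov^\circ(\hat h_m,\hat h_n)\Cov^\circ(\hat h_n)^{-1}$.

For $j\le k$ as in Equation~\eqref{eq:green}, Equations~\eqref{eq:G} and~\eqref{eq:cov} give
\[
\sqrt{\beta_m\beta_n}\,\Cov^\circ(h_j,h_k)\to\tfrac12\big((-1)^{j+k}e^{Bt}\Sigma_B+\Sigma_Be^{B^\top t}\big).
\]
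The same formula with equal orders and $t=0$ shows that $\Cov^\circ(\hat h_m)$ and $\Cov^\circ(\hat h_n)$ tend to $\diag(\Sigma_B,\Sigma_B)$. Summing over $j$ and $k$ with the appropriate signs, we find
\[
\Cov^\circ(\hat h_m,\hat h_n)\to\diag\big(\Sigma_Be^{B^\top t},\ e^{Bt}\Sigma_B\big),\qquad
\Phi\to\diag\big(\Sigma_Be^{B^\top t}\Sigma_B^{-1},\ e^{Bt}\big).
\]
By Equations~\eqref{eq:Klimit} and~\eqref{eq:transfer}, $\Cov(\hat h_m\mid\tb_n)$ tends to a matrix $\diag(\Omega_t',\Omega_t)$, with $\Omega_t$ as in Equation~\eqref{eq:Omega}.

The block $\Omega_t'$ is built from $B$, $\Sigma_B$ and $J$, so it does not couple $\psi$ to $\lambda$. It dominates $\Sigma_B$, because $(\Sigma_B^{-1}-J)^{-1}$ does. The block
\[
\Omega_t=e^{Bt}(U_{hh}+J)^{-1}e^{B^\top t}+\int_0^te^{Bt'}e^{B^\top t'}\dd t'
\]
is also positive definite. Equation~\eqref{eq:toptwo} and the continuity of $\cI$ now give $L_{m,n}\to\cI(\Omega_t)$. \qed

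\end{document}
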